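# Learning Finite Unions of Tree Patterns with Repeated Internal Structured Variables from Queries, One Pattern at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term tree is an ordered tree pattern whose variables may be internal and may be repeated. Matsumoto, Suzuki, Shoudai, Miyahara and Uchida (2009) proved that finite unions of term trees over an infinite alphabet are exactly learnable in polynomial time from superset and restricted equivalence queries. They also proved that superset queries suffice when a bound $m$ on the number of term trees is given. In this paper, we give a short, self-contained proof of both results. Our algorithm finds one term tree at a time along a single chain of refinements and never removes a term tree from a hypothesis. Its correctness follows from the pigeonhole principle. For term trees of size at most $n$, the proof also lowers the number of superset queries from $O(m^2n^3)$ to $O(m^2n+mn\log n)$. Moreover, we show that the quadratic dependence on $m$ is necessary.

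## 1. Introduction

HTML and XML documents can be regarded as ordered trees with labeled edges. A *term tree* describes a structure shared by such trees. Some of its edges are variables, which stand for arbitrary trees, and variables with the same label stand for the same tree. A collection of documents of several kinds is then described by a finite set of term trees. We consider the problem of identifying such a set $R_*$ in Angluin's exact learning model [1].

Matsumoto, et al. [7, 8] solved this problem in polynomial time for an infinite alphabet of edge labels. Their main theorem (Theorems 8 and 9 of [8]) has two parts, according to whether a bound on $|R_*|$ is given. Their algorithm keeps a set of term trees that covers the target language and refines all of its members, with one procedure for shapes and another for labels. To keep this set small, it repeatedly removes redundant members. The analysis must therefore show that irredundancy is preserved throughout, which takes Lemmas 6 and 7 of [8] and most of the proof of Theorem 8 there. We know of no other proof.

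In this paper, we prove both parts without keeping any set irredundant. We refine just one term tree $p$, and maintain a set $C$ such that $C\cup\{p\}$ covers the target but $C$ does not. The members of $C$ are never refined, so it does not matter whether they are redundant. When $p$ can no longer be refined, it is a new member of $R_*$, and we start again. The resulting bounds, shown in **Table 1**, imply those of [8].

**Table 1** Numbers of queries for a nonempty target of $m_*$ term trees of size at most $n$. All the algorithms run in polynomial time.

| Setting | Query | Matsumoto, et al. [8] | This work |
|---|---|---|---|
| $m\ge m_*$ is given | superset | $O(m^2n^3)$ | $O(m^2n+mn\log n)$ |
| no bound is given | superset | $O(m_*^3n^3)$ | $O(m_*^2n+m_*n\log n)$ |
| | restricted equivalence | $O(m_*)$ | $\lceil\log_2 m_*\rceil+1$ |

Several ingredients come from earlier work. From [8] we take the compactness lemma and its proof, the elementary operations on variables, and the device of collecting edge labels from $m+1$ counterexamples. Compactness and refinement operators were used for unions of patterns by Arimura, et al. [3], and Angluin [1] learned a single string pattern from superset queries. Our choice of $p$ is analogous to the binary search for a transition constraint in an unsatisfiable constraint network [5]. Our measure of progress is a variant of Reynolds' size of an atomic formula [10]. We prove everything that we use. With other kinds of queries, learning algorithms are known for unions of first-order terms [2], of term trees without repeated variables [6], and of linear graph patterns [9].

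Sections 2 and 3 define term trees and the learning model. Section 4 contains the whole proof of the main theorem. Section 5 adds a lower bound, and Section 6 concludes.

## 2. Preliminaries

Let $\Lambda$ and $X$ be disjoint infinite sets of *edge labels* and *variable labels*, respectively.

**Definition 1.** A *term tree* is a finite rooted ordered tree $p$ in which each edge has a label from $\Lambda\cup X$. Its *size* $|p|$ is its number of vertices. We write $\mathrm{lab}(p)$ and $\mathrm{var}(p)$ for the sets of elements of $\Lambda$ and of $X$ that occur in $p$, and call $p$ *ground* if $\mathrm{var}(p)=\emptyset$. Two term trees are *isomorphic*, written $p\equiv r$, if they differ only by a one-to-one renaming of variable labels.

We write term trees as words, with a pair of brackets $c,\bar c$ for an edge labeled $c$. The one-vertex tree is the empty word $\varepsilon$. If the edges at the root have labels $c_1,\dots,c_d$ and lead to subtrees $t_1,\dots,t_d$, the tree is the word $c_1t_1\bar c_1\cdots c_dt_d\bar c_d$. The factors $c_it_i\bar c_i$ are its *branches*.

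A *pointed tree* is a term tree with at least one edge and one marked leaf. We write it as the pair $(\alpha,\beta)$ obtained by cutting its word between the two brackets of the edge that enters the marked leaf.

**Definition 2.** A *substitution* $\theta$ is a finite set of *bindings* $x:=(\alpha,\beta)$ of distinct variable labels to pointed trees. The term tree $p\theta$ is obtained from $p$ by replacing every $x$ with $\alpha$ and every $\bar x$ with $\beta$, simultaneously for all bindings. We call $r$ an *instance* of $p$, written $r\preceq p$, if $r=p\theta$ for some $\theta$.

This is the substitution of [8] in word notation. Each edge labeled $x$ is replaced by a copy of the tree $\alpha\beta$. The branches of the copy take the place of that edge among its siblings, and the subtree below the edge is attached at the marked leaf.

The *language* $L(p)$ is the set of ground instances of $p$. For a finite set $R$ of term trees, let $L(R)=\bigcup_{p\in R}L(p)$. For example, $L(\{\varepsilon,x\bar x\})$ contains all ground term trees. Substitutions can be composed, never decrease the size, and never delete an edge labeled in $\Lambda$. Hence

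$$r\preceq p\quad\Longrightarrow\quad L(r)\subseteq L(p),\quad |p|\le|r|,\quad \mathrm{lab}(p)\subseteq\mathrm{lab}(r).\tag{1}$$

## 3. Learning Model

The *target* is an unknown finite set $R_*$ of term trees. Let $m_*=|R_*|$, and let $n$ be the largest size of a member of $R_*$. For the empty target, we read both $n$ and $n\log n$ as $0$. The learner is not given $n$.

We call a finite set $R$ of term trees a *cover* if $L(R_*)\subseteq L(R)$. The learner may ask the following queries about any finite set $R$.

1. *Superset query* $\mathit{Sup}(R)$: The answer is "yes" if $R$ is a cover. Otherwise it is an arbitrary *counterexample* $t\in L(R_*)-L(R)$.
2. *Restricted equivalence query* $\mathit{rEquiv}(R)$: The answer tells only whether $L(R)=L(R_*)$.

An algorithm *exactly identifies* $R_*$ if, for all valid answers, it halts and outputs a finite set $H$ with $L(H)=L(R_*)$. In measuring time, we count a label as one symbol, and charge for writing each query and for reading each counterexample that is used.

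## 4. Learning Finite Unions of Term Tree Languages

### 4.1 An Overview of the Learning Algorithms

We need two facts about term trees. The first is *compactness* [3, 8].

**Lemma 1.** Let $r$ be a term tree and $R$ a finite set of term trees. If $L(r)\subseteq L(R)$, then $r\preceq p$ for some $p\in R$.

*Proof.* Choose distinct labels $a_x\in\Lambda$, for $x\in\mathrm{var}(r)$, that occur neither in $r$ nor in $R$. Changing each $x$ in $r$ to $a_x$ gives a tree $t\in L(r)$, so $t=p\theta$ for some $p\in R$ and some $\theta$. Now change each $a_x$ back to $x$, both in $t$ and in the pointed trees of $\theta$. Since no $a_x$ occurs in $p$, we obtain an equation $r=p\theta'$. □

Let $p$ be a term tree, $\Delta$ a finite subset of $\Lambda$, and $y$ a fixed variable label not in $p$. The set $N_\Delta(p)$ of *refinements* of $p$ consists of the term trees obtained by applying to $p$ one of the following bindings, where $x\in\mathrm{var}(p)$:

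- a *split*: $\ x:=(yx,\ \bar x\bar y)$, $\ x:=(y\bar yx,\ \bar x)$, or $\ x:=(x,\ \bar xy\bar y)$;
- a *relabeling*: $\ x:=(c,\bar c)$, where $c\in\Delta\cup\mathrm{var}(p)$ and $c\ne x$.

The three splits put an edge labeled $y$ above, to the left of, or to the right of every edge labeled $x$. The second fact is that refinements reach every proper instance of $p$, provided that $\Delta$ contains its edge labels.

**Lemma 2.** Suppose that $r$ is an instance of $p$ but of no member of $N_\Delta(p)$. Then

(a) $|r|=|p|$, and

(b) if $\mathrm{lab}(r)\subseteq\Delta$, then $r\equiv p$.

*Proof.* Write $r=p\theta$, where $\theta$ binds exactly the labels in $\mathrm{var}(p)$.

(a) Suppose that the tree in some binding $x:=(\alpha,\beta)$ has at least two edges. Either it has only one branch, or its first or last branch $h$ avoids the marked leaf. Accordingly, $(\alpha,\beta)$ has one of the forms

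$$(c\alpha',\ \beta'\bar c),\qquad (h\alpha',\ \beta'),\qquad(\alpha',\ \beta'h),$$

where $(\alpha',\beta')$ is a pointed tree. Change the binding of $x$ to $(\alpha',\beta')$. Bind $y$ to $(c,\bar c)$ in the first case, and to $h$ with any leaf marked in the other two. The new substitution maps the first, second or third split of $p$ at $x$, respectively, to $r$. This contradicts the hypothesis. Hence $\theta$ replaces each $x$ by a single label $c_x$, and $|r|=|p|$.

(b) If some $c_x$ is in $\Lambda$, then $c_x\in\mathrm{lab}(r)\subseteq\Delta$, and $\theta$ maps the refinement $p\{x:=(c_x,\bar c_x)\}$ to $r$. If $c_x=c_z$ for some $x\ne z$, then $\theta$ maps the refinement $p\{x:=(z,\bar z)\}$ to $r$. Both are excluded, so $\theta$ is a one-to-one renaming of variable labels. □

Algorithm *LEARN* in **Fig. 1** collects the members of $R_*$ one by one. It obtains each from Algorithm *FIND* in **Fig. 2**. Given a non-cover $B$ and a list of candidates, *FIND* selects the candidate $p$ that first completes a cover. It then makes up to $m+1$ attempts to replace $p$ by its refinements. If an attempt succeeds, these refinements become the new candidates. If all attempts fail, it returns $p$.

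```
Algorithm LEARN(m)
Input: an integer m ≥ 0;
begin
  H := ∅;
  while |H| < m and Sup(H) ≠ "yes" do
    H := H ∪ { FIND(m, H, {ε, x x̄}) };
  output H;
end.
```

**Fig. 1** Algorithm *LEARN*.

```
Algorithm FIND(m, B, Q)
Input: an integer m ≥ 1, and sets B and Q = {q_1,...,q_s}
       such that B ∪ Q is a cover and B is not;
begin
1  find, by binary search with superset queries, the least i
     such that B ∪ {q_1,...,q_i} is a cover;
2  p := q_i;  C := B ∪ {q_1,...,q_(i-1)};  Δ := ∅;
3  repeat m+1 times
4    if Sup(C ∪ N_Δ(p)) = "yes" then return FIND(m, C, N_Δ(p))
5    else Δ := Δ ∪ lab(t), where t is the counterexample;
6  return p;
end.
```

**Fig. 2** Algorithm *FIND*. Counterexamples are read only in line 5.

### 4.2 The Correctness of Algorithm *FIND*

By the choice of $i$, the set $C\cup\{p\}$ is a cover and $C$ is not. In particular, the recursive call in line 4 satisfies the input condition. So does the call made by *LEARN*, because $\{\varepsilon,x\bar x\}$ is a cover. Applying Lemma 1 to the cover $C\cup\{p\}$, we see that in every call

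$$r\in R_*\ \text{ and }\ L(r)\not\subseteq L(C)\quad\Longrightarrow\quad r\preceq p.\tag{2}$$

**Lemma 3.** If $m\ge m_*$ and line 6 is reached, then $p$ is isomorphic to a member of $R_*$.

*Proof.* The call has received $m+1>m_*$ counterexamples. Two of them, say $t$ and a later one $t'$, therefore lie in $L(r)$ for the same $r\in R_*$. Consider $\Delta$ at the query answered by $t'$. Since $t'\notin L(C)$, (2) gives $r\preceq p$. Since $t'\notin L(N_\Delta(p))$, the term tree $r$ is an instance of no member of $N_\Delta(p)$. Since $t$ was received earlier, $\mathrm{lab}(r)\subseteq\mathrm{lab}(t)\subseteq\Delta$. By Lemma 2(b), $r\equiv p$. □

The next lemma does not assume $m\ge m_*$.

**Lemma 4.** Let $m\ge1$, and suppose that $H$ is not a cover. Then $\mathit{FIND}(m,H,\{\varepsilon,x\bar x\})$ returns a term tree $p$ with $|p|\le n$ and $L(p)\not\subseteq L(H)$. It uses $O(mn+n\log n)$ superset queries, and time polynomial in $m$, $n$ and the total size of $H$.

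*Proof.* Consider any call in the recursion. Since $C$ is not a cover, (2) applies to some $r\in R_*$, and so $|p|\le|r|\le n$. Since $C\cup\{p\}$ is a cover, we also have $L(p)\not\subseteq L(C)$. As $H\subseteq C$, this gives $L(p)\not\subseteq L(H)$.

Let $w(p)=2|p|-|\mathrm{var}(p)|$, so that $1\le w(p)\le2n$ in every call. A split adds at least one vertex and exactly one variable label. A relabeling keeps the size and removes one variable label. Thus $w(p)$ increases from each call to the next, and there are at most $2n$ calls.

A counterexample $t$ in line 5 lies in $L(R_*)-L(C)\subseteq L(p)$ but not in $L(N_\Delta(p))$. By Lemma 2(a), $|t|=|p|\le n$. Hence $|\Delta|\le mn$ in line 4, and $N_\Delta(p)$ has at most $n(3+mn+n)=O(mn^2)$ members, each of size at most $2n$.

Each call therefore asks $O(\log(2mn))$ queries in line 1 and at most $m+1$ in line 4, which gives the query bound. Every queried set consists of $H$ and $O(mn^3)$ further term trees of size at most $2n$. The algorithm only writes these sets and reads counterexamples of size at most $n$, which gives the time bound. □

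### 4.3 Main Theorem

**Theorem 5.** For every $m\ge0$, Algorithm $\mathit{LEARN}(m)$ halts in time polynomial in $m$ and $n$, using $O(m^2n+mn\log n+1)$ superset queries. If $m\ge m_*$, it exactly identifies $R_*$.

*Proof.* By Lemma 4, each iteration adds to $H$ a term tree of size at most $n$ that is isomorphic to no earlier member. So there are at most $m$ iterations, and the bounds follow from the same lemma. For the empty target, there is no iteration and at most one query.

Let $m\ge m_*$. By Lemma 3, the members of $H$ are copies of distinct members of $R_*$, so $L(H)\subseteq L(R_*)$. When the loop stops, either $H$ is a cover, or $|H|=m\ge m_*$ and $H$ contains a copy of every member of $R_*$. In both cases $L(H)=L(R_*)$. □

As in [8], the output is a minimal set when $m\ge m_*$. Indeed, the valid answers depend only on $L(R_*)$, so the last paragraph of the proof applies to a smallest set that defines this language.

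When no bound on $m_*$ is given, we use the standard doubling method.

**Theorem 6.** Every finite set $R_*$ of term trees is exactly identifiable in time polynomial in $m_*$ and $n$, with no bound on $m_*$ given, using $O(m_*^2n+m_*n\log n+1)$ superset queries and $O(\log(m_*+2))$ restricted equivalence queries.

*Proof.* For $m=1,2,4,\dots$, compute $H=\mathit{LEARN}(m)$ and ask $\mathit{rEquiv}(H)$. Output $H$ at the first "yes". If $m_*=0$, this takes one query of each kind. Otherwise, by Theorem 5, every run halts, and "yes" is obtained at the latest for $m=2^{\lceil\log_2m_*\rceil}<2m_*$. So there are at most $\lceil\log_2m_*\rceil+1$ runs. Summing the bounds of Theorem 5 over these powers of two completes the proof. □

## 5. Hardness Result on Learnability

We complement the main theorem by showing that the exponent of $m$ in Theorem 5 cannot be lowered. The argument is a quantitative form of Gold's observation [4] that finitely many positive examples do not distinguish an infinite language from its finite subsets.

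**Theorem 7.** Let $m\ge3$. Suppose that a deterministic algorithm exactly identifies, from superset queries alone, every set of at most $m$ term trees of size at most $4$. Then it asks at least $\lfloor(m-1)^2/4\rfloor$ queries in the worst case.

*Proof.* Let $k=\lfloor(m-1)/2\rfloor$, take distinct $a_1,\dots,a_k\in\Lambda$, and put $p_i=a_ix\bar x\bar a_i$. The languages $L(p_i)$ are pairwise disjoint. Run the algorithm on $R_*=\{p_1,\dots,p_k\}$, and let $T_i$ be the set of counterexamples of size $3$ that it receives from $L(p_i)$.

Suppose that $|T_i|\le m-k-2$ for some $i$. The set $N_\emptyset(p_i)$ consists of three term trees of size $4$, so

$$R'=(R_*-\{p_i\})\cup N_\emptyset(p_i)\cup T_i$$

has at most $m$ members, all of size at most $4$. We have $L(R')\subsetneq L(R_*)$, because $L(p_i)$ contains infinitely many trees of size $3$ and only those in $T_i$ belong to $L(R')$. By Lemma 2(a), $L(R')$ contains all larger trees in $L(p_i)$, and hence every counterexample of the run.

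All answers of the run are therefore valid for the target $R'$ too. The algorithm then gives the same output for two different languages, a contradiction. Thus the run has at least $\sum_i|T_i|\ge k(m-k-1)=\lfloor(m-1)^2/4\rfloor$ queries. □

## 6. Conclusions

In Section 4, we proved the main theorem of Matsumoto, et al. [8], with fewer queries, by finding the target term trees one at a time. The proof needs no removal of redundant term trees and no separate treatment of shapes and labels. In Section 5, we showed that $\Omega(m^2)$ queries are necessary when only superset queries are available. We leave open the optimal dependence on $n$.
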